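# Locating the Optimal Decision in Linear Programs Under Uncertainty with Integer Matrices and a Fixed Number of Stages

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig's theorem on the convexity of expected cost is sharpened for models with integer matrices and linear or separable convex costs. The expected cost obeys an exchange inequality that depends only on the size of the matrices. Two deterministic procedures follow for any fixed number $m$ of stages. Let $N$ be the number of activities in the $m$ stages together, and let $\Delta$ bound the matrix entries.

The first procedure allows arbitrary distributions. It assumes a complete model, a routine for exact subgradients, and a starting point within $R$ of the lexicographically least optimal first-stage decision. It comes within *distance* $\varepsilon$ of that decision after $\mathrm{poly}(N,\log\Delta)\log(2R/\varepsilon)$ calls to the routine.

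The second treats linear costs on a finite event tree with $K$ restrictions. When an optimum exists, it finds one *exactly* in $K(\log K)^{2m}\,\mathrm{poly}(N,\log\Delta)$ arithmetic operations on real numbers, whatever the demands, prices and probabilities.

---

Dantzig [9] proved that removing the last stage of a linear program under uncertainty leaves a convex program. He offered this as a possible basis for computation, and gave an approximate procedure for one special class. Convexity lets cutting-plane methods find a decision of nearly optimal cost. It does not tell where the optimal decision lies (Example 1). We show that a stronger property survives his reduction (Theorems 1 and 2), and use it to locate the decision (Theorems 3 and 4).

Exact cutting-plane methods need a bound on the encoding of the minimizers [12, 16] or on the conditioning of the cuts [8]. Here the minimizers involve the demands, and the cuts involve the prices and probabilities. Hochbaum and Shanthikumar [15] guarantee nearness to a minimizer for separable costs, in time polynomial in the largest subdeterminant. Theorem 3 covers nonseparable expected costs and depends only on the logarithm of the entries.

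For finite trees, Tardos's method [19], recently extended to separable quadratic costs [6], takes a number of operations that depends only on the matrix but is far from linear in $K$. Dong, Lee and Ye [10] obtain nearly linear time for approximate solutions. The closest work is that of Cslovjecsek and coauthors [4, 5]. Their linear programming methods are exact and nearly linear in $K$, and need no bound on the entries, but they are at least exponential in the number of first-stage activities. To my knowledge, Theorem 4 is the first bound independent of demands, prices and probabilities that is both nearly linear in $K$ and polynomial in $N$, even for two stages.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. No claim is made about bit complexity. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The *height* of an integer vector is its maximum norm. The *least minimizer* of a function is its lexicographically least one. Two standard facts are used:

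* **(A)** Suppose a solvable system of inequalities in $n$ unknowns has integer rows of height at most $H$. A point violating none of them by more than $\zeta$ lies within $n\cdot n!\,H^n\zeta$ of a solution [3].
* **(B)** A linear program with a rational matrix can be solved in a number of operations polynomial in the encoding length of that matrix [19]; see [7] for real data.

## Example 1: A Convex Cost Whose Minimum Cannot Be Located

On the square $[-1,1]^2$ take

$$f(x)=\max\{|x_1-s|,\ \delta(2+\sigma x_2)\},\qquad \sigma=\pm1 .$$

An opponent can answer every request for a subgradient by $(\pm1,0)$ while keeping an open interval of possible values of $s$. After finitely many requests he picks $s$ in that interval and $\delta>0$ small. Both signs $\sigma$ then fit all the answers, yet every minimizer has $x_2=-\sigma$. Thus no finite deterministic procedure using only subgradients can guarantee an error below 1 in the decision.

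## Example 2: Allocation to Meet Demands with Arbitrary Distributions

In the special class of [9] one minimizes

$$\sum_{i,j}c_{ij}x_{ij}+\sum_j\alpha_j\,\mathrm{Exp}\Big(d_j-\sum_i b_{ij}x_{ij}\Big)^+,\qquad \sum_jx_{ij}=a_i,\quad x_{ij}\ge0, \tag{1}$$

where $\alpha_j\ge0$ and the demands $d_j$ have finite means. If the $b_{ij}$ are integers, the distributions enter only through convex functions of fixed integer forms. This suggests a definition.

Vectors $z,z'\in\mathbb R^n$ *agree to height* $H\ge1$ if $(a\cdot z)(a\cdot z')\ge0$ for every integer vector $a$ of height at most $H$. A convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *$H$-convex* if

$$f(x+z)+f(x+z')\le f(x)+f(x+z+z') \tag{2}$$

for all $x$ and all such $z,z'$. The condition weakens as $H$ grows.

A convex function of one variable satisfies (2) for increments of the same sign. Hence a convex function of $a\cdot x$ is $H$-convex when $a$ has height at most $H$. This includes the function equal to $0$ for $a\cdot x\le\beta$ and to $+\infty$ otherwise. Linear functions satisfy (2), and sums and expectations preserve it. So (1), with its restrictions, is $H$-convex for $H=\max(1,\max|b_{ij}|)$.

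Inequalities of this kind are familiar from test sets in integer programming [18]. Theorems 1 and 2 are continuous counterparts of the finiteness theorems of Hemmecke and Schultz [14] and Aschenbrenner and Hemmecke [1]. Lemmas 1 and 2 follow the argument of [3].

For $u\in\mathbb R^n$, let $C(u)$ be the cone of all $z$ such that $a\cdot z\ge0$ for every integer $a$ of height at most $H$ with $a\cdot u\ge0$. Any two vectors of $C(u)$ agree to height $H$, and $C(u)$ lies in an orthant.

**Lemma 1:** *We can write $u=\sum_l\lambda_lz_l$ with at most $n$ terms, where $\lambda_l>0$ and the $z_l\in C(u)$ are nonzero integer vectors of height at most $M=n!\,H^n$.*

**Proof:** The cone is pointed and contains $u$. Each extreme ray is determined by $n-1$ independent equations $a\cdot z=0$. Apply Cramer's rule and Carathéodory's theorem. ∎

## Example 3: Two Stages with Integer Matrices

Let $f(x,y)$ be the cost, for one outcome, of first-stage activities $x\in\mathbb R^n$ and second-stage activities $y\in\mathbb R^k$. Put $f=+\infty$ where a restriction fails. Expectation preserves (2), so only the minimization needs attention.

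**Theorem 1:** *If $f$ is $H$-convex and $g(x)=\inf_yf(x,y)$ is never $-\infty$, then $g$ is $H'$-convex, where $H'=(k+1)!\,H^{k+1}$.*

**Proof:** Convexity of $g$ is the familiar part [9]. Let $z,z'$ agree to height $H'$. Take any $y,y'$ and put $u=(z+z',\,y'-y)$. We seek $w\in\mathbb R^k$ with

$$a\cdot(z,w)\ge0,\qquad a\cdot\big(u-(z,w)\big)\ge0 \tag{3}$$

for every $a$ occurring in the definition of $C(u)$.

Suppose there is none. By Farkas's lemma, a nonnegative combination of (3) eliminates $w$ and is false. We may take the multipliers on an extreme ray of the cone of combinations that eliminate $w$. Then at most $k+1$ are nonzero, and by Cramer's rule they may be taken to be integers at most $k!\,H^k$.

Let $a'$ and $a''$ be the resulting combinations of the vectors $a$ from the first and second families. Then $a'-a''=(d,0)$, where $d$ is an integer vector of height at most $H'$, and

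$$d\cdot z+a''\cdot u<0 .$$

Since $a''\cdot u\ge0$, we get $d\cdot z<0$. Also

$$d\cdot z'=(a'-a'')\cdot u-d\cdot z>a'\cdot u\ge0 .$$

This contradicts the agreement of $z$ and $z'$.

Thus $w$ exists, and (2) gives

$$f(x+z,\,y+w)+f(x+z',\,y'-w)\le f(x,y)+f(x+z+z',\,y').$$

The left side is at least $g(x+z)+g(x+z')$. Take the infimum over $y$ and $y'$. ∎

**Lemma 2:** *Let $f$ be $H$-convex in $N$ variables in all. If $y$ and $y'$ are the least minimizers of $f(x,\cdot)$ and $f(x',\cdot)$, with finite values, then $\|y'-y\|\le N\cdot N!\,H^N\|x'-x\|$.*

**Proof:** Decompose $(x'-x,\,y'-y)$ by Lemma 1. If a summand has the form $(0,z)$, then (2) shows that $y+z$ and $y'-z$ are also minimizers. Both $z$ and $-z$ would then be lexicographically positive, which is impossible. So each $z_l$ has a nonzero integer entry in its first part. As the summands lie in one orthant, $\lambda_l\le\|x'-x\|$, and the bound follows. ∎

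## Example 4: Several Stages with Integer Matrices

The restrictions are

$$b_t=\sum_{s\le t}A_{ts}X_s,\qquad X_t\ge0,\quad X_t\in\mathbb R^{n_t}\qquad(t=1,\dots,m). \tag{4}$$

Here $n_t\ge1$ and $N=\sum n_t$. For $t\ge2$ a chance event $E_t$ is observed before $X_t$ is chosen. The matrices have integer entries of absolute value at most $\Delta\ge1$. The data of stage $t$, matrices included, may depend on $E_2,\dots,E_t$, and the events may be dependent.

Let $\phi_m$ be the total cost where (4) holds and $+\infty$ elsewhere. Define

$$\phi_{t-1}=\mathrm{Exp}\Big[\inf_{X_t}\phi_t\ \Big|\ E_2,\dots,E_{t-1}\Big].$$

We assume that these infima and expectations are defined and never $-\infty$. The first-stage problem is to minimize $\phi_1$.

**Theorem 2:** *Suppose the total cost is $\Delta$-convex for every outcome, as it is when linear or separable convex. Then every $\phi_t$ is $H$-convex, where*

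$$H=(N\Delta)^{(n_2+1)(n_3+1)\cdots(n_m+1)} . \tag{5}$$

**Proof:** The function $\phi_m$ is $\Delta$-convex. Apply Theorem 1 and take expectations, stage by stage. Since $k+1\le N$, we have $(k+1)!\le N^k$, and so $NH'\le(NH)^{k+1}$ at each step. ∎

For fixed $m$, therefore, $\log H$ is polynomial in $N$ and $\log\Delta$.

Exponential growth of $\log H$ with $m$ cannot be avoided, as the familiar device of halving a chain shows. Take nonnegative variables $x_0,\dots,x_L$ with $L=2^{m-1}$. Stage 1 chooses the two ends. Each later stage chooses the middle variable of the current interval, and between these stages a coin selects one half. The last stage pays $|x_{i+1}-2x_i|$ for each of its two links.

Here $\Delta=2$, and $\phi_1\ge0$ vanishes exactly on the ray through $u=(1,2^L)$. If $H<2^L$, the vectors $u/2+e$ and $u/2-e$ agree to height $H$ for all small $e$. Taking $e$ not parallel to $u$ violates (2) at the origin.

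## Example 5: A Finite Event Tree

Suppose the costs in Example 4 are linear and the events have finitely many outcomes. The histories form a tree with $m$ levels, and each node $v$ has its own vector of activities. Let $\xi_v$ list the activities of $v$ and its ancestors, and let $X$ list all activities, ancestors before descendants. The problem is

$$\text{minimize } c\cdot X\quad\text{subject to}\quad a_i\cdot X\le\beta_i\qquad(i=1,\dots,K). \tag{6}$$

Equations count as two inequalities, nonnegativity restrictions are included, and we take $K\ge2$. Each inequality belongs to a node $v$ and involves only $\xi_v$. The $a_i$ are integer vectors of height at most $\Delta$. The $\beta_i$ and the entries of $c$, which absorb the probabilities, are arbitrary reals. A solution is given at the end of the paper.

## Solution for Examples 2–4: Arbitrary Distributions

**Theorem 3:** *Let $f$ be $H$-convex on $\mathbb R^n$ and finite exactly on a polyhedron $\Omega$, given by $\ell$ inequalities with integer rows of height at most $H$. Suppose that $f$ has a least minimizer $x^*$, that a point within $R$ of $x^*$ is given, and that a routine returns a subgradient of $f$ at any point of $\Omega$. For $0<\varepsilon\le R$, a point of $\Omega$ within $\varepsilon$ of $x^*$ can be found with*

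$$\mathrm{poly}(n,\log H)\,\log(2R/\varepsilon)$$

*calls to the routine and $\mathrm{poly}(n,\ell,\log H)\log(2R/\varepsilon)$ further operations.*

By Theorem 2 this applies to $\phi_1$, given the routine and the starting point, when the model is complete in Dantzig's sense and has finite expected costs. Then $\Omega$ is the first-stage polyhedron. For (1), the routine returns the numbers $c_{ij}-\alpha_jb_{ij}\Pr(d_j>\sum_hb_{hj}x_{hj})$, so it needs one value of each distribution function. In general the routine can be expensive, since even two-stage problems are #P-hard [13].

Call a positive number *moderate* if its logarithm is bounded by a polynomial in $n$ and $\log H$. The next lemma is due to Frank and Tardos [11]. We recall the proof because our vector is real.

**Lemma 3:** *There is a moderate $W\ge H$ with the following property. From $g\in\mathbb R^n$ one can compute, in $\mathrm{poly}(n,\log H)$ operations, at most $n$ integer vectors $w_1,w_2,\dots$ of height at most $W$ such that, for every integer $z$ of height at most $M$, the sign of $g\cdot z$ is that of the first nonzero $w_i\cdot z$. If all these vanish, so does $g\cdot z$.*

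**Proof:** If $g=0$, stop. Otherwise scale so that $\|g\|=1$, and put $Q=2^{n^2}(4nM)^n$. By bisection find a dyadic vector within $1/(4nMQ)$ of $g$. Simultaneous Diophantine approximation [12, §5.3], applied to it with accuracy $1/(4nM)$, gives an integer $1\le q\le Q$ and an integer vector $w_1$ with $\|qg-w_1\|\le1/(2nM)$.

If $w_1\cdot z\ne0$, it has the sign of $g\cdot z$. Otherwise $(qg-w_1)\cdot z$ does. The vector $qg-w_1$ vanishes wherever $g$ is $0$ or $\pm1$, so it has smaller support. Repeat with it in place of $g$. ∎

Given a subgradient $g$ at $x\in\Omega$, form this list and append the unit vectors $e_1,\dots,e_n$. Each member of the list gives a cut once the earlier members have been pinned down.

**Lemma 4:** *Put $D=nWM$ and let $\zeta\ge0$. If $|w_i\cdot(x^*-x)|\le\zeta$ for all $i<k$, then*

$$w_k\cdot(x^*-x)\le(1+D)^{2n}\zeta .$$

**Proof:** Write $x^*-x=\sum\lambda_lz_l$ by Lemma 1. For a summand $z$, inequality (2) and $f(x+z)\ge f(x)+g\cdot z$ give

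$$f(x^*-z)\le f(x^*)-g\cdot z .$$

Hence $g\cdot z\le0$. In case of equality $x^*-z$ is another minimizer, so $z$ is lexicographically negative. Either way, the first nonzero number among the $w_i\cdot z_l$ is a negative integer.

Let $S_i$ be the sum of those $\lambda_l$ for which this first index is at most $i$, with $S_0=0$. Then

$$w_i\cdot(x^*-x)\le-(S_i-S_{i-1})+DS_{i-1}. \tag{7}$$

For $i<k$ this yields $S_i\le(1+D)S_{i-1}+\zeta$, whence $DS_{k-1}\le(1+D)^{k-1}\zeta$. Now use (7) with $i=k$. ∎

**Proof of Theorem 3:** It suffices to show how to halve $R$. We repeat this until $R\le\varepsilon/2$ and then take a nearest point of $\Omega$, using (B). By translation and scaling assume $\|x^*\|\le1$.

Let $\Lambda$ be a moderate power of 2, fixed below, and put $\eta_j=\Lambda^{j-n}/2$. For $j=0,\dots,n$ we construct a flat $\Phi_j$ that contains an unknown point $\bar x$ within $\eta_j$ of $x^*$. It is defined by $j$ independent equations, with integer rows of height at most $W$ and right sides that are multiples of $\eta_0$. We start with $\Phi_0=\mathbb R^n$. The last flat is a single point within $1/2$ of $x^*$.

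*Cuts.* Let $j<n$. For any $x\in\Phi_j$ we can find an integer form $w$ of height at most $W$, not constant on $\Phi_j$, with

$$w\cdot(\bar x-x)\le C_1\eta_j, \tag{8}$$

where $C_1$ is a moderate integer independent of $\Lambda$. If $x$ violates an inequality of $\Omega$ by more than $nH\eta_j$, take its row. Then $w\cdot(\bar x-x)<0$, as required.

Otherwise (A) and (B) give $x'\in\Omega$ with $\|x'-x\|\le C_0\eta_j$, where $C_0$ is moderate. Form the list at $x'$ and let $w$ be its first member that is not constant on $\Phi_j$. The unit vectors ensure that there is one. The earlier members vanish on $\bar x-x$, so on $x^*-x'$ they have absolute value at most $nW(1+C_0)\eta_j$. Lemma 4 now gives (8).

*The next equation.* Run the central-cut ellipsoid method [12, §3.2] in $\Phi_j$, answering each centre $x^t$ by the form $w^t$ just described. After $T=\mathrm{poly}(n,\log H,\log\Lambda)$ steps, the set

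$$\{y\in\Phi_j:\ \|y\|\le2,\ \ w^t\cdot(y-x^t)\le0\ \text{ for all }t\} \tag{9}$$

has too little volume to contain a ball of $\Phi_j$ of radius $\eta_0$. Let $P$ be the polytope obtained by replacing $0$ with $C_1\eta_j$ in (9). It contains $\bar x$.

At most $T'=T+2n$ inequalities of $P$ are not constant on $\Phi_j$. Maximize the slack of each over $P$. One of these maxima is at most $T'(C_1+nW)\eta_j$. Otherwise the average of the maximizing points would have slack greater than $(C_1+nW)\eta_j$ in all of them, and the ball of radius $\eta_0$ about it would lie in (9).

Turn that inequality into an equation, round its right side to a multiple of $\eta_0$, and adjoin it to obtain $\Phi_{j+1}$. By Cramer's rule, $\Phi_{j+1}$ passes within $C_2T'\eta_j$ of $x^*$, where $C_2$ is moderate and independent of $\Lambda$. Since $T'$ is polynomial in $\log\Lambda$, some moderate $\Lambda$ satisfies $\Lambda\ge C_2T'$. This completes the induction.

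There are at most $nT$ calls to the routine. Apart from finding the cuts, all computations are polynomial-time computations on rationals of length $\mathrm{poly}(n,\log H)$. ∎

## Solution for Example 5: The Exact Optimum on a Tree

**Theorem 4:** *Fix $m$. If (6) has an optimal solution, one can be found in*

$$K(\log K)^{2m}\,\mathrm{poly}(N,\log\Delta)$$

*operations. The polynomial depends only on $m$.*

From now on $H$ is given by (5), and "poly" and "moderate" refer to polynomials in $N$ and $\log\Delta$ for fixed $m$. We let $\kappa\ge2$ be a moderate number large enough for Lemma 5 and for (13) below.

Theorem 3 alone does not suffice, because the slacks at the optimum may have as many as $K$ different orders of magnitude. We need a trial point that is either accurate or else exposes many of these slacks at once. The use of medians and weights for such purposes goes back to Megiddo [17] and Clarkson [2].

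Call a set $Z$ of indices *determining* if the equations $a_i\cdot X=0$ for $i\in Z$ force the root part of $X$ to vanish.

**Lemma 5:** *To every $Z\subseteq\{1,\dots,K\}$ one can assign, in $K\log K\cdot\mathrm{poly}$ operations, a point $p(Z)$ and a number $\omega(Z)$ with $0\le\log\omega(Z)\le\mathrm{poly}\cdot\log K$, so that the following holds. Let $Z$ be determining, let $X$ be any vector with root part $x$, let $\tau\ge0$, and put*

$$Z'=\{i\in Z:\ |a_i\cdot X-\beta_i|\le\tau\}.$$

*Then either $\|p(Z)-x\|\le\kappa\tau$ or $\omega(Z')\le\omega(Z)/2$.*

**Proof:** We work from the leaves upward. A *report* $s$ to a node $v$ consists of a subspace $U_s$ of the space of $\xi_v$, a point $q_s$, and a weight $\omega_s\ge1$. Let $\Pi_s$ be the orthogonal projector onto $U_s$. The *error* of the report at $X$ is $|\Pi_s(\xi_v-q_s)|$.

Each $i\in Z$ belonging to $v$ reports the span of $a_i$, the point $\beta_ia_i/|a_i|^2$ (zero if $a_i=0$), and weight 1. Its error is at most $|a_i\cdot X-\beta_i|$.

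The node forms the sum $U$ of the reported subspaces, with projector $\Pi$, and a point $q$ and weight $\omega$ defined below. To its parent it reports the vectors of $U$ that vanish on its own activities, the ancestors' part of $q$, and $\omega$. The error of this report is at most $|\Pi(\xi_v-q)|$. At the root, $q$ and $\omega$ are $p(Z)$ and $\omega(Z)$.

*The subspaces.* By induction, $U^\perp$ consists of the directions of $\xi_v$ that extend over the subtree so as to annul all its $a_i$ with $i\in Z$. So $U$ is the whole space at the root when $Z$ is determining.

The combinations of given vectors that cancel $k$ coordinates are spanned by combinations of at most $k+1$ of them. The count made for Theorems 1 and 2 therefore shows that every reported subspace is spanned by integer vectors of height at most $H$.

Put $\Gamma=2(NH)^{2N}$. For any family of reports whose subspaces sum to $U$,

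$$\Gamma\sum_s\Pi_s\succeq2\Pi . \tag{10}$$

To see this, choose a basis $u_1,\dots,u_r$ of $U$ from those integer vectors. Then $\sum\Pi_s\succeq(NH)^{-2}\sum u_ju_j^T$. The nonzero eigenvalues of $\sum u_ju_j^T$ are at most $(NH)^2$, and their product is a positive integer.

*The weight.* Define

$$G=I+\Gamma\sum_s\omega_s\Pi_s,\qquad \omega=(\det G)^{8N},\qquad \ell_s=\Gamma\omega_s\operatorname{tr}(G^{-1}\Pi_s). \tag{11}$$

Then $0\le\log\omega\le8N^2\log(1+\Gamma K\max_s\omega_s)$, which gives the asserted bound after $m$ levels. The $\ell_s$ are the usual leverage scores.

For a family $\mathcal D$ of reports put $G_{\mathcal D}=\Gamma\sum_{\mathcal D}\omega_s\Pi_s$ and $\ell(\mathcal D)=\sum_{\mathcal D}\ell_s$. Then $G_{\mathcal D}\preceq\ell(\mathcal D)\,G$. If $\ell(\mathcal D)\le1/2$, the reports outside $\mathcal D$ still span $U$. Indeed, a unit vector $u\in U$ orthogonal to them would satisfy $u^TGu\le1+\frac12u^TGu$, whereas (10) gives $u^TGu\ge3$.

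*The point.* If $U=\{0\}$, take $q=0$. Otherwise give each report a budget $\ell_s$. Choose a group of at most $N$ reports that span $U$ and have budget left. Give the group a mass equal to the least of their remaining budgets, and subtract that mass from each. Repeat until the total mass is $1/(2N)$, truncating the last mass if necessary. The exhausted reports always have total score at most $1/2$, so the process can continue. Every group except possibly the last exhausts a report.

For each group $B$ compute, using the pseudoinverse,

$$q_B=\Big(\sum_{s\in B}\Pi_s\Big)^{+}\sum_{s\in B}\Pi_sq_s .$$

Let each coordinate of $q$ be a median of that coordinate of the $q_B$, weighted by mass.

To find the groups quickly, keep the reports in a balanced binary tree. Each vertex stores at most $N$ surviving reports that span all the surviving ones below it. A deletion changes $O(\log K)$ vertices. Summed over all nodes, the work is $K\log K\cdot\mathrm{poly}$.

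*The alternative.* Passing from $Z$ to $Z'$ can only shrink the subspaces, and hence the matrices $G$ and the weights. Suppose every report to $v$ either has error at most $e$, or else disappears or has its weight at least halved in this passage. Let $\mathcal D$ be the family of reports with error greater than $e$.

If a group avoids $\mathcal D$, then (10) gives $|q_B-\Pi\xi_v|\le\Gamma Ne$. If such groups carry more than half the mass, each coordinate of $q-\Pi\xi_v$ obeys the same bound, and so $|\Pi(\xi_v-q)|\le\Gamma N^2e$.

Otherwise the groups meeting $\mathcal D$ have mass at least $1/(4N)$, and therefore $\ell(\mathcal D)\ge1/(4N)$. The new matrix satisfies $G'\preceq G-\frac12G_{\mathcal D}$, so

$$\det G'\le\det G\cdot\exp\big(-\ell(\mathcal D)/2\big).$$

By (11), $\omega$ is at least halved.

The reports of single inequalities satisfy the supposition with $e=\tau$. Induction proves the lemma for any $\kappa\ge(\Gamma N^2)^m$. ∎

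**Proof of Theorem 4:** There are four steps.

*Step 1: Penalties.* Eliminate activities from the leaves upward, with multipliers as in Theorem 1. The vectors $\xi_v$ that extend feasibly over the subtree of $v$ are then described by inequalities of height at most $H$. Each is a nonnegative combination of the given ones, with multipliers summing to at most $H$.

Suppose $X$ violates no inequality of (6) by more than $\zeta$. Apply (A) to these descriptions at the root, then at each child with the corrected values of its ancestors, and so on. We obtain a feasible point within $C\zeta$ of $X$, where $C$ is moderate. Consequently, for $\mu=1+C\sum_j|c_j|$, the minimizers of

$$F(X)=c\cdot X+\mu\sum_i(a_i\cdot X-\beta_i)^+ \tag{12}$$

are exactly the optimal solutions of (6). They are nonnegative, so there is a least one.

We show by induction on the number of levels how to find the least minimizer $X^*$ of any function (12) that has one. A finite convex polyhedral function has a least minimizer exactly when its recession function is nonnegative and vanishes in no lexicographically negative direction. This property passes to the subtrees when the root vector is fixed at any $x\in\mathbb R^n$, where $n=n_1$.

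By induction we can thus compute the least optimal completion $X(x)$ of $x$. Call this a *pass*; with one level it is trivial. Put

$$f(x)=F(X(x)),\qquad r_i(x)=a_i\cdot X(x)-\beta_i .$$

By Theorem 1, applied from the leaves upward, the minimal cost of the subtree at $v$ is an $H$-convex function of $\xi_v$. In particular $f$ is $H$-convex. Lemma 2, applied down each path, gives

$$|r_i(x)-r_i(x')|\le\kappa\|x-x'\| . \tag{13}$$

Let $x^*$ be the root part of $X^*$, and let $Z^*=\{i:r_i(x^*)=0\}$. This set is determining. Otherwise $F$ would be affine on a short segment centred at $X^*$, and one end of the segment would be a lexicographically smaller minimizer.

*Step 2: A subgradient costs $n+1$ passes.* Let $\delta$ be the least nonzero $|r_i(x)|$ divided by $2\kappa$, or 1 if all $r_i(x)$ vanish. In (12), replace each term with $r_i(x)\neq0$ by its affine piece at $X(x)$. This gives a convex function $\hat F\le F$ whose increment from $X(x)$ is positively homogeneous.

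For $\|z\|\le\delta$, (13) shows that $\hat F=F$ near $X(x+z)$. So $X(x+z)$ also minimizes $\hat F$ with the root fixed at $x+z$. Hence, for these $z$, the difference $f(x+z)-f(x)$ equals a positively homogeneous function $\hat f(z)$, which is $H$-convex by Theorem 1. By convexity and (2), $\hat f$ is additive on vectors that agree to height $H$.

The vectors

$$z_j=\delta\sum_{i\le j}(H+1)^{1-i}e_i\qquad(j=1,\dots,n)$$

are independent, and all their nonnegative combinations agree to height $H$. Indeed, for an integer $a$ of height at most $H$, the number $a\cdot z_j$ is zero or has the sign of the first nonzero entry of $a$.

Solve $g\cdot z_j=f(x+z_j)-f(x)$ for $g$. The convex function $\hat f$ equals $g\cdot z$ on an open set, so it is at least $g\cdot z$ everywhere. Therefore $g$ is a subgradient of $f$ at $x$.

*Step 3: Measuring a distance.* Given any $p$, put $d=\|p-x^*\|$. We show that $\mathrm{poly}\cdot\log K$ passes suffice either to establish $d=0$ or to find $\rho$ with $0<d\le\rho\le3d$.

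Let $y^*=\max_{i\in Z^*}|r_i(p)|$. By (13), $y^*\le\kappa d$. Now apply Lemma 5 to $Z^*$ twice, first with $X^*$ and $\tau=0$, then with $X(p)$ and $\tau=y^*$. In both cases $Z'=Z^*$. The first application gives $p(Z^*)=x^*$, and the second gives $d\le\kappa y^*$. So if $d>0$, one of the positive numbers $|r_i(p)|$ lies between $d/\kappa$ and $\kappa d$. Sort these candidates and search by bisection.

To test a candidate $y$, put $R=2\kappa y$ and $\delta=y/(4\kappa)$, and restrict $f$ to the cube of radius $R$ about $p$. The least minimizer on the cube lies at distance exactly $\min(d,R)$ from $p$. It is $x^*$ if the cube contains $x^*$. Otherwise it lies on the boundary, since a move toward $x^*$ lowers either the value or the lexicographic position.

Theorem 3 therefore gives, in polynomially many passes, a number $e$ within $\delta$ of $\min(d,R)$.

* If $e<2\delta$, then $\kappa d<y$. Discard $y$ and all larger candidates.
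* If $e>R-2\delta$, then $d>\kappa y$. Discard $y$ and all smaller candidates.
* Otherwise $\delta\le d<R$, and $\rho=e+\delta$ serves.

When $d>0$, the candidate $y^*$ is never discarded. Hence, if no candidate remains, $d=0$.

*Step 4: The rounds.* Start with $Z=\{1,\dots,K\}$. We maintain $Z\supseteq Z^*$, so that $Z$ is always determining. In each round compute $p=p(Z)$ and carry out Step 3. If $d=0$, output $X(p)=X^*$.

Otherwise use Theorem 3 to find $p'$ within $\delta=\rho/(6\kappa^2)$ of $x^*$. Put $\tau=\kappa\delta$ and replace $Z$ by

$$Z'=\{i\in Z:\ |r_i(p')|\le\tau\}.$$

By (13), $Z'$ still contains $Z^*$. Moreover

$$\|p-p'\|\ge\rho/3-\delta=(2\kappa^2-1)\delta>\kappa\tau .$$

Lemma 5, applied to $X(p')$, shows that $\omega(Z')\le\omega(Z)/2$. As $\omega\ge1$, there are at most $\mathrm{poly}\cdot\log K$ rounds.

In all, the root uses $\mathrm{poly}\cdot(\log K)^2$ passes and $K(\log K)^2\cdot\mathrm{poly}$ other operations. A pass solves problems with one level fewer and at most $K$ inequalities between them. Induction on the number of levels gives the stated bound. ∎

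## REFERENCES

[1] Aschenbrenner, M., and R. Hemmecke, "Finiteness Theorems in Stochastic Integer Programming," *Foundations of Computational Mathematics*, Vol. 7, 2007.

[2] Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, Vol. 42, 1995.

[3] Cook, W., A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity Theorems in Integer Linear Programming," *Mathematical Programming*, Vol. 34, 1986.

[4] Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time," SODA, 2021; arXiv:2002.07745.

[5] Cslovjecsek, J., F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel, "Efficient Sequential and Parallel Algorithms for Multistage Stochastic Integer Programming Using Proximity," ESA, 2021.

[6] Cui, B., H. Li, and X. Miao, "Extending Tardos's Theorem to Separable Convex Quadratic Programming," arXiv:2610.07465, 2026.

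[7] Dadush, D., B. Natura, and L. A. Végh, "Revisiting Tardos's Framework for Linear Programming: Faster Exact Solutions Using Approximate Solvers," FOCS, 2020.

[8] Dadush, D., L. A. Végh, and G. Zambelli, "On Finding Exact Solutions of Linear Programs in the Oracle Model," SODA, 2022.

[9] Dantzig, G. B., *Linear Programming Under Uncertainty*, The RAND Corporation, Paper P-596, 1955.

[10] Dong, S., Y. T. Lee, and G. Ye, "A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth," STOC, 2021; arXiv:2011.05365.

[11] Frank, A., and É. Tardos, "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," *Combinatorica*, Vol. 7, 1987.

[12] Grötschel, M., L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[13] Hanasusanto, G. A., D. Kuhn, and W. Wiesemann, "A Comment on 'Computational Complexity of Stochastic Programming Problems,'" *Mathematical Programming*, Vol. 159, 2016.

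[14] Hemmecke, R., and R. Schultz, "Decomposition of Test Sets in Stochastic Integer Programming," *Mathematical Programming*, Vol. 94, 2003.

[15] Hochbaum, D. S., and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder Than Linear Optimization," *Journal of the ACM*, Vol. 37, 1990.

[16] Jiang, H., "Minimizing Convex Functions with Rational Minimizers," *Journal of the ACM*, Vol. 70, 2023.

[17] Megiddo, N., "Linear Programming in Linear Time When the Dimension Is Fixed," *Journal of the ACM*, Vol. 31, 1984.

[18] Murota, K., H. Saito, and R. Weismantel, "Optimality Criterion for a Class of Nonlinear Integer Programs," *Operations Research Letters*, Vol. 32, 2004.

[19] Tardos, É., "A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs," *Operations Research*, Vol. 34, 1986.
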